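# An Approximation Scheme for Budgeted, Capacitated Hub Location in the Plane with Any Number of Demand Scenarios

Claude

*Autonomous unpublished manuscript*

A fixed-wireless carrier spends a budget on capacitated rooftop hubs before demand is known, and then assigns demand to hubs separately in each scenario. Known guarantees for this model of Bollapragada, Li and Rao stop at $1-\frac1e$ of the optimal expected coverage. We show that planar geometry removes this barrier. Suppose that the buildings lie in the plane, that hub capacities are within a constant factor of each other, and that each building is hidden from at most a constant number of buildings within the common service radius. For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm that attains $1-\varepsilon$ of the optimum, for any number of explicitly listed scenarios and periods. The budget, radius and capacities are respected exactly. Without such geometric assumptions, approximation within some constant below one is NP-hard. This holds with two scenarios and one hub type, if four straight walls may block the view or if the buildings lie in three dimensions.

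(*Fixed-wireless networks; capacitated covering; stochastic programming; local search; approximation schemes.*)

---

## 1. Introduction

A carrier entering a fixed-wireless market chooses its rooftops before it has subscribers. Each hub has a limited capacity and reaches only the visible buildings within its "crane-rain" radius. A well-placed hub can serve one neighborhood in one demand scenario and a different neighborhood in another. The planner must obtain as much of this flexibility as the budget allows.

Bollapragada, Li and Rao (2006) formulated this decision as a stochastic program. They proved guarantees of up to $1-\frac1e\approx63.2\%$ for a greedy heuristic, yet observed average coverage within two percent of optimal. Their analysis treats the coverage relation as an arbitrary matrix, and in that generality $1-\frac1e$ cannot be improved. The matrix of a wireless network, however, comes from a radius on a map. We ask whether this structure allows near-optimal coverage to be guaranteed.

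The main contributions are:

1. A randomized polynomial-time approximation scheme for the planar model with a bounded capacity ratio and a bounded number of obstructions per building (Theorem 10). The numbers of scenarios, periods and hub types are unrestricted.

2. A partition theorem for unit disks in a bounded region (Theorem 5). It splits any set of hubs into small blocks that suit every scenario.

3. An analysis of local search under capacities (Theorem 6). Adding rare random demand surges to the scenarios makes local optima nearly optimal.

4. A proof that the problem becomes APX-hard with four walls in the plane, or with no obstruction in three dimensions (Theorem 11).

The scheme is a theoretical result, since the exponent of its running time grows very quickly with $1/\varepsilon$.

Section 2 discusses earlier work and Section 3 gives the model. Section 4 presents the algorithm and its guarantees, Section 5 proves hardness, and Section 6 lists open questions. Longer proofs are in Appendix A.

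## 2. Literature Review

Bollapragada *et al* (2006) build on the budgeted maximum coverage problem of Khuller, Moss and Naor (1999). Expected coverage has diminishing returns in the installed hubs. Methods for submodular maximization under a budget therefore give $1-\frac1e-\varepsilon$ for every coverage matrix (Sviridenko 2004, Soma and Yoshida 2018). For arbitrary matrices, beating $1-\frac1e$ by a constant is NP-hard (Feige 1998). We know of no better published ratio for the planar model with many scenarios.

Better ratios are known for geometric covering without capacities. Hochbaum and Maass (1985) introduced grid shifting. Mustafa and Ray (2010) and Chan and Har-Peled (2012) analyzed local search through a planar exchange graph. Chaplick *et al* (2016) extended that approach to maximum coverage, and Bhore, Chan and Manurangsi (2026) give recent results on geometric maximum coverage.

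With capacities and deterministic demand, Ghasemi and Razzazi (2014) give a scheme for covering points by the fewest freely placed unit balls. Bandyapadhyay *et al* (2017) treat prescribed balls, which they are allowed to enlarge.

The planar exchange argument does not apply directly here. Which hubs compete for demand depends on which other hubs are saturated, so each scenario has its own exchange graph, and a union of planar graphs need not have small separators. We instead represent hubs by *lines* and show that competing hubs have nearby lines.

We borrow several tools. Our condition on the lines is a form of the "lanky" property of Le and Than (2021), and we cut by the random balls of Har-Peled (2011). We balance exchanges as Chaplick *et al* (2016) do. The surge argument is a discrete version of the pivotality argument in percolation (Russo 1981). The hardness constructions are in the spirit of Chan and Grant (2014).

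## 3. Problem Modeling

There are $N$ buildings at rational points of the plane, and the radius is scaled to 1. Two buildings are *linked* if their distance is at most 1 and their line of sight is not obstructed. This relation is symmetric, and every building is linked to itself.

Any building may host any number of hubs. A hub is linked to the same buildings as its host. There are $H$ hub types, with positive integer costs $C_1<\dots<C_H$ and capacities $D_1\le\dots\le D_H$. A *placement* $S$ is a multiset of located hubs, with total cost $\mathrm{cost}(S)$ and total capacity $\mathrm{cap}(S)$. It is *feasible* if its cost is at most the integer budget $R$.

For a demand vector $d$, the coverage of $S$ is

$$q(S,d)=\max\Big\{\sum_{j,p}y_{jp}\ :\ y\ge0,\ \ \sum_p y_{jp}\le \mathrm{cap}(j),\ \ \sum_j y_{jp}\le d_p\Big\},$$

where $(j,p)$ ranges over linked pairs of a hub $j\in S$ and a building $p$. The input lists the scenarios, each with a rational probability and a nonnegative integer demand vector. We seek a feasible $S$ maximizing

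$$cg(S)=E[q(S,d)],$$

and write OPT for the maximum. Several periods are handled by treating each scenario-period pair as a scenario (Bollapragada *et al* 2006, Property 2).

Section 4 makes two assumptions, for fixed integers $\kappa\ge1$ and $\Delta\ge0$.

**(A1)** $D_H\le\kappa D_1$.

**(A2)** Each building is obstructed from at most $\Delta$ of the buildings within distance 1.

The case $\Delta=0$ is the pure radius model. A hub costing more than $\kappa C_1$ can be replaced by $\kappa$ hubs of type 1, so we assume $C_H\le\kappa C_1$. We write

$$D=D_H,\qquad k=\lfloor R/C_1\rfloor,\qquad |d|=\sum_p d_p .$$

A feasible placement has at most $k$ hubs and covers at most $kD$.

## 4. Solution Approach and Analysis

Until Theorem 10, all buildings lie in a *region*, a disk of fixed radius $\Lambda$ about the origin. We cover the region by $K=K(\Lambda)$ disjoint square *cells* of diameter at most $1/100$.

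### 4.1 Model Properties

We regard an integer demand $d_p$ as $d_p$ unit *calls*. By flow integrality, $q(S,d)$ is the largest number of calls that can be assigned to linked hubs within their capacities.

A *cover* of $S$ is a set $J$ of hubs and a set $Y$ of buildings such that every link $(j,p)$ with $j\in S$ has $j\in J$ or $p\in Y$. Its weight is $\mathrm{cap}(J)+\sum_{p\in Y}d_p$. The max-flow min-cut theorem gives the following.

**Property 1** *$q(S,d)$ is the minimum weight of a cover. Hence it is nondecreasing and concave in $d$, and $q(S,\lambda d)\le\lambda q(S,d)$ for $\lambda\ge1$. Adding a hub raises it by an amount between zero and the hub's capacity.*

**Property 2** *For $0<\varepsilon<1$, some placement of cost at most $(1-\varepsilon)R$ has expected coverage at least $(1-\varepsilon-C_H/R)\,\mathrm{OPT}$.*

**Proof.** Sort the hubs of an optimal solution by decreasing expected load per unit cost. Keep the longest prefix of cost at most $(1-\varepsilon)R$. If any hub is omitted, the prefix costs more than $(1-\varepsilon)R-C_H$. Its share of the load is at least its share of the cost. ■

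Fix a placement $A$ and a demand vector. The *reach* $\gamma_j$ of a hub $j$, which need not belong to $A$, is the increase in coverage when a hub of infinite capacity is added to $A$ at the location of $j$. The *slack* $s_p$ of a building $p$ is the increase in coverage when its demand becomes infinite.

**Property 3** *Adding calls never decreases $\gamma_j$. If $p$ is linked to $j$ and $s_p<B$, then adding $2B$ calls at $p$ makes $\gamma_j>B$.*

**Proof.** Let $Z$ be the calls at buildings linked to $j$, and $Z'$ the other calls. Let $\mathrm{rk}$ be the rank function of the transversal matroid of call sets that $A$ can serve. Then
$$\gamma_j=|Z|+\mathrm{rk}(Z')-\mathrm{rk}(Z\cup Z').$$
A new call in $Z$ raises the last rank by at most one. A new call in $Z'$ does not decrease the expression, by submodularity.

For the second claim, let $q$ be the coverage before the $2B$ calls are added. Afterwards, coverage is at least $q+2B$ with the infinite hub and at most $q+s_p$ without it. ■

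By (A2) and greedy coloring, the buildings of a cell can be split into $\Delta+1$ sets of pairwise linked buildings. Thus the region has at most $K'=(\Delta+1)K$ such sets, which we call *districts*.

Districts make the single-scenario problem easy. If $k$ is small, enumerate. Otherwise, fill the districts one after another with hubs of the best capacity-to-cost ratio, wasting at most one hub per district. With several scenarios this fails, because a good hub must reach the right buildings in several districts.

### 4.2 A Local Search Algorithm with Demand Surges

Let $\delta=1/m$ for an integer $m\ge2$, and let $b(\Lambda,\eta)$ be the block size in Theorem 5 below. Set $\beta_1=1$. For each *level* $i=1,\dots,m$, set

$$L_i=\frac{4\beta_i}{\delta^3},\qquad \eta_i=\frac{\delta}{8(\Delta+1)L_i},\qquad b_i=b(\Lambda,\eta_i),\qquad g_i=\frac{6\kappa b_i}{\delta},\qquad \beta_{i+1}=\beta_i+g_ib_i .$$

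The number $\beta^*=\beta_{m+1}$ depends only on $\delta,\Lambda,\kappa,\Delta$. If $k\le\beta^*$, we solve the problem by enumeration. Otherwise we truncate all demands at $kD$, which changes no feasible placement's coverage, and take three steps.

**Step 1 (surges).** Define a random vector $\tilde d$ as follows. Draw a scenario $d$ and start with $\tilde d=d$. If $d\ne0$, do the following independently for each level $i$:

- Put $n_i=\lceil\delta^2|d|/(2\beta_iD)\rceil$ and choose $t_i$ uniformly from $\{0,\dots,n_i-1\}$.
- Independently $t_i$ times, choose a building $p$ with probability $d_p/|d|$ and add $2\beta_iD$ calls there.

Let $\Phi(S)=E[q(S,\tilde d)]$. Each level adds at most $\delta^2d_p$ to building $p$ in expectation, so $E[\tilde d\mid d]\le(1+\delta)d$. By Property 1 and Jensen's inequality, every feasible $S$ satisfies

$$cg(S)\le\Phi(S)\le cg(S)+\delta kD.\tag{1}$$

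**Step 2 (sampling).** Let $\hat\Phi(S)$ be the average of $q(S,\tilde d)$ over one list of independent samples of $\tilde d$. There are at most $(NH+1)^k$ feasible placements. By Hoeffding's inequality, $O(k^2\delta^{-2}(k\log(NH+1)+\log(1/\pi)))$ samples ensure, with probability at least $1-\pi$, that

$$|\hat\Phi(S)-\Phi(S)|\le\delta D\quad\text{for all feasible }S.\tag{2}$$

**Step 3 (exchanges).** Call a feasible placement *full* if its cost exceeds $R-C_1$. Start with any full placement. While removing at most $\beta^*$ hubs and adding at most $\beta^*$ hubs gives a feasible placement and raises $\hat\Phi$ by more than $\delta D$, make such an exchange. After each exchange, add type-1 hubs until the placement is full. Return the final placement $A$.

There are at most $k/\delta$ exchanges, and $n_i\le Nk$. For fixed $\delta,\Lambda,\kappa,\Delta$, the running time is polynomial in the input length, $k$ and $\log(1/\pi)$.

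### 4.3 Analysis of the Algorithm

#### 4.3.1 Preliminary Results

In geometric statements we identify a hub with its location. A *flag* is an ordered pair $(a,p)$ of points of the region with $\frac12\le|a-p|\le1$. Its *class* is the ordered pair of cells containing $a$ and $p$. Two flags $(a,p)$ and $(a',p')$ are *separated* if $|a-p'|>1$ and $|a'-p|>1$. A *chain* is a family of pairwise separated flags of one class. Reversing all flags of a chain gives a chain.

We encode the line of a flag by

$$\varphi(a,p)=(\nu\nu^{T},\ \nu\nu^{T}a)\in\mathbb R^6,$$

where $\nu$ is a unit normal of that line. This point depends only on the line. We use the Euclidean norm on $\mathbb R^6$ and put $c=20(\Lambda+2)^2$.

The next lemma says that the first points of a chain essentially determine its lines.

**Lemma 4** *Let $(a_i,p_i)$, $i\in I$, be a chain. Then its flags have distinct lines. Suppose further that the flags $(a_i,p_i')$, $i\in I$, are pairwise separated, and that the set of points $\varphi(a_i,p_i)$ has diameter at most $r$. Then*
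$$|\varphi(a_i,p_i)-\varphi(a_i,p_i')|\le cr$$
*for all but at most two indices $i$.*

A *private family* is a family of triples $(a_i,o_i,p_i)$, each consisting of two hubs and a building, such that $a_i$ and $o_i$ are within distance 1 of $p_i$ and at distance greater than 1 from every $p_j$ with $j\ne i$. A partition of the hubs *splits* a triple if it puts $a_i$ and $o_i$ in different blocks.

**Theorem 5** *For all $\Lambda$ and $\eta>0$ there is a computable integer $b=b(\Lambda,\eta)$ with the following property. Any $n$ hubs in the region have a random partition into blocks of at most $b$ hubs such that, for every private family on these hubs, the expected number of split triples is at most $\eta n$.*

The distribution of the partition depends only on the hubs. This is why the number of scenarios will not matter. Lemma 4 and Theorem 5 are proved in Appendix A.

#### 4.3.2 Performance Guarantees

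**Theorem 6** *Suppose that the buildings lie in the region and that (A1) and (A2) hold. With probability at least $1-\pi$, the algorithm of Section 4.2 returns a feasible placement $A$ with*
$$cg(A)\ge \mathrm{OPT}-10\,\delta kD.$$

The theorem follows from three lemmas, proved in Appendix A. Assume $k>\beta^*$. Fix samples satisfying (2) and the resulting output $A$. Let $O$ be a full optimal placement. We treat the hubs of $A$ and $O$ as distinct objects. For $P\subseteq A\cup O$, write

$$A_P=(A\setminus P)\cup(O\cap P).$$

Consider a scenario $d$, a surged vector $\tilde d\ge d$ and a threshold $B>0$. Compute reach and slack for $A$ and $\tilde d$. Call a hub *$B$-busy* if $\gamma_j\ge B$, and a building *$B$-safe* if $s_p\ge B$. Deleting all busy hubs and safe buildings leaves the *reduced network*.

Regard the calls of $d$ as a subset of those of $\tilde d$, and fix two assignments:

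- a maximum assignment of the calls of $\tilde d$ to $A$ in the reduced network;
- a maximum assignment of the calls of $d$ to $O$ in the whole network, restricted afterwards to the reduced network.

A call served by both assignments is *$B$-shared*. It has one hub in $A$ and one in $O$. A partition of $A\cup O$ splits the call if it separates these two hubs.

**Lemma 7** *The $B$-safe buildings have total $\tilde d$-demand at most $kD$. Moreover, suppose a partition $\mathcal P$ of $A\cup O$ has $\mathrm{cap}(P)<B$ for every part $P$ and splits $X$ of the $B$-shared calls. Then*
$$\sum_{P\in\mathcal P}\big[q(A_P,\tilde d)-q(A,\tilde d)\big]\ \ge\ q(O,d)-q(A,\tilde d)-X .$$

Now draw a fresh pair $(d,\tilde d)$. Independently, draw a partition of $A\cup O$ from Theorem 5 with $\eta=\eta_i$. Let $X_i$ be the number of $\beta_{i+1}D$-shared calls that it splits.

**Lemma 8** *Some level $i$ has $E[X_i]\le5\delta kD$.*

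**Lemma 9** *For any level $i$, the blocks of any partition of $A\cup O$ into blocks of at most $b_i$ hubs can be merged into parts $P$ with $\mathrm{cap}(P)<\beta_{i+1}D$ and*
$$\sum_P[\Phi(A_P)-\Phi(A)]\le4\delta kD .$$

**Proof of Theorem 6.** Take the level in Lemma 8 and merge the blocks of its random partition by Lemma 9. Merging splits no additional calls and does not depend on $(d,\tilde d)$. Apply Lemma 7 with $B=\beta_{i+1}D$ and take expectations:
$$4\delta kD\ge cg(O)-\Phi(A)-5\delta kD .$$
Now use (1). ■

The additive error in Theorem 6 may be large compared with OPT when most scenarios have little demand. We deal with this by spending a small part of the budget on a reserve in every district. Grid shifting then removes the bound on the region.

**Theorem 10** *Fix $\varepsilon>0$, $\kappa$ and $\Delta$. For planar instances satisfying (A1) and (A2), with any number of explicitly listed scenarios, a randomized algorithm returns a feasible placement $S$ such that*
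$$cg(S)\ge(1-\varepsilon)\,\mathrm{OPT}$$
*with probability at least $1-\pi$. Its running time is polynomial in the input length and $\log(1/\pi)$.*

**Proof.** It suffices to obtain the ratio $1-6\varepsilon$ when $1/\varepsilon\ge6$ is an integer.

*A bounded region.* We first obtain the ratio $1-3\varepsilon$ in a region of fixed radius. If $k<2\kappa K'/\varepsilon$, enumerate.

If $R\ge NC_H/\varepsilon$, solve the linear relaxation in which hub counts are fractional. It has an optimum that uses only one type, namely one maximizing $D_h/C_h$. Multiply the counts by $1-\varepsilon$ and round them up. The result costs at most $(1-\varepsilon)R+NC_H\le R$ and covers at least $(1-\varepsilon)\mathrm{OPT}$.

In the remaining case, $2\kappa K'/\varepsilon\le k<\kappa N/\varepsilon$. On one building of each district, place
$$u=\lfloor\varepsilon k/K'\rfloor\ge\varepsilon k/(2K')$$
hubs of type 1. This reserve costs at most $\varepsilon R$ and covers at least $\min\{|d|,uD_1\}$ in each scenario.

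Call a scenario *heavy* if $|d|>uD_1$. If heavy scenarios have probability zero, the reserve is optimal. Otherwise, let $cg'$ denote expected coverage conditional on a heavy scenario. Apply Theorem 6 to $cg'$ with budget $\lfloor(1-\varepsilon)R\rfloor$ and $\delta=\varepsilon^2/(20\kappa K')$. The additive error is at most $10\delta k\kappa D_1\le\varepsilon uD_1$.

Let $S$ be the output together with the reserve. It is feasible. Let $O'$ be the placement of Property 2. Since $C_H/R\le\kappa/k\le\varepsilon$, we have $cg(O')\ge(1-2\varepsilon)\mathrm{OPT}$. Furthermore,
$$cg'(S)\ge cg'(O')-\varepsilon uD_1\qquad\text{and}\qquad cg'(S)\ge uD_1 .$$
Hence $(1+\varepsilon)cg'(S)\ge cg'(O')$. In every other scenario, $S$ covers all demand. Therefore $cg(S)\ge cg(O')/(1+\varepsilon)\ge(1-3\varepsilon)\mathrm{OPT}$.

*The whole plane.* Tile the plane by half-open squares of side $1/\varepsilon$, shifted by $(t,t)$ for $t=0,\dots,1/\varepsilon-1$. Each link joins different squares for at most two shifts. Let $\mathrm{OPT}_s(R')$ be the optimum inside square $s$ with budget $R'$. For some shift, there are therefore integer budgets $R_s$ with
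$$\sum_sR_s\le R,\qquad \sum_s\mathrm{OPT}_s(R_s)\ge(1-2\varepsilon)\mathrm{OPT}.$$
We try every shift and keep the best result. Consider the shift just described.

Run the bounded-region algorithm with budget $R$ on each of the at most $N$ nonempty squares, and let $V$ be the best value found. Then $V\le\mathrm{OPT}$, and $\mathrm{OPT}_s(R)\le2V$ for every $s$. If $V=0$, then $\mathrm{OPT}=0$ and we are done.

Otherwise, take as *targets* the multiples of $\varepsilon V/N$ in $[0,2V]$. For each square and target $v$, bisect over the budgets $0,\dots,R$ for a run that attains $v$. If $v\le(1-3\varepsilon)\mathrm{OPT}_s(R_s)$, every tested budget of at least $R_s$ succeeds. The bisection then finds a placement of value at least $v$ and cost at most $R_s$.

Finally, use dynamic programming over the sum of targets to select one such placement per square, maximizing this sum within budget $R$. Rounding to targets loses at most $\varepsilon V$. The coverage is at least
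$$(1-3\varepsilon)(1-2\varepsilon)\mathrm{OPT}-\varepsilon V\ge(1-6\varepsilon)\mathrm{OPT}.$$
There are polynomially many randomized runs, and we divide the failure probability $\pi$ among them. ■

## 5. Hardness Results

A *wall* is a closed line segment that obstructs every line of sight meeting it. A single wall can hide many buildings, so walls need not satisfy (A2).

**Theorem 11** *There is a constant $\varepsilon_0>0$ such that approximating OPT within $1-\varepsilon_0$ is NP-hard, even with one hub type and two scenarios, in each of these settings:*

*(i) the buildings lie in the plane and the only obstructions are four walls;*

*(ii) the buildings lie in $\mathbb R^3$ and there is no obstruction.*

**Proof.** For some $\alpha_0>0$, the following is NP-hard (Chlebík and Chlebíková 2006). Given an integer $k_0$ and a graph of maximum degree three on $n_0\ge k_0$ vertices, distinguish vertex cover number at most $k_0$ from more than $k_0+\alpha_0n_0$.

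Subdivide each of its $m_0$ edges twice. This raises the vertex cover number by exactly $m_0$. Call the new graph $G$, let $n$ be its number of vertices, and put $k=k_0+m_0\le\frac52n_0$. With $\alpha=2\alpha_0/5$, the vertex cover number of $G$ is either at most $k$ or more than $(1+\alpha)k$.

At each original vertex, put two of its edges in $E_1$, or all of them if it has fewer. Put all other edges of $G$ in $E_2$. Each $E_\omega$ is a union of disjoint paths. We can therefore number the vertices twice, by $u\in\{1,\dots,n\}$ and by $v\in\{1,\dots,n\}$, so that edges of $E_1$ join consecutive values of $u$ and edges of $E_2$ join consecutive values of $v$. For each edge, let $\mu$ be the mean of those two consecutive values. We may assume $|E_\omega|\le2k$, since otherwise no vertex cover of size $k$ exists.

Create a building for each vertex and each edge, and two filler buildings. *Side* $\omega$ consists of the buildings of $E_\omega$ and one filler. We will arrange three conditions:

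- A vertex building is linked to exactly those edge buildings whose edges contain it.
- Every vertex building is linked to both fillers.
- No link joins the two sides.

Hubs have cost 1 and capacity 2, and $R=k$. The scenarios $\omega=1,2$ are equally likely. Scenario $\omega$ has one call at each building of $E_\omega$, has $2k-|E_\omega|$ calls at the filler of side $\omega$, and has no other demand.

If $G$ has a vertex cover of size at most $k$, put $k$ hubs on vertex buildings that include it. Each hub has at most two incident edges in each scenario, and the remaining capacity serves the filler. Thus $\mathrm{OPT}=2k$.

In the other case, take a feasible placement with $k'$ hubs on side buildings. Let $Z$ be the number of unserved calls, summed over both scenarios. Each side hub is useless in one scenario, so $Z\ge2k'$. The vertex hubs miss more than $\alpha k$ edges, and the side hubs serve at most $2k'$ calls in total, so $Z\ge\alpha k-2k'$. Hence $Z\ge\alpha k/2$ and $\mathrm{OPT}\le(1-\alpha/8)2k$.

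It remains to realize the three conditions.

*(i)* Put $w=1/(4n)$. Three walls are the intervals $[-3,-1-w]$, $[-1+w,1-w]$ and $[1+w,3]$ of the horizontal axis. The fourth joins $(0,0)$ to $(0,-1)$. Place the vertex numbered $(u,v)$ at $(x,y)$, where
$$y=\frac2{u+v}\in\Big[\frac1n,1\Big],\qquad x=-1+uy=1-vy .$$
The segment from this point to $(-1-\mu h,-h)$ meets the axis at
$$-1+(u-\mu)\frac{hy}{y+h}.$$

Place each edge of $E_1$ at $(-1-\mu w,-w)$. The crossing is then within $\frac14$ of $-1$. It avoids the walls exactly when $|u-\mu|<1+w/y$, that is, when $|u-\mu|=\frac12$. Place the filler at $(-1,-w/n)$, where the same formula shows that it sees every vertex building.

Build side 2 by reflection in the vertical axis, using $v$ in place of $u$. The fourth wall separates the sides. Scaling by $\frac13$ makes all distances between buildings at most 1.

*(ii)* Put $\lambda=1/(10n^2)$ and use these positions:

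- vertex $(u,v)$ at $(\lambda u,\ \lambda v,\ \lambda^2(v^2-u^2)/2)$;
- an edge of $E_1$ at $(2\lambda\mu,\ 0,\ 1-\lambda^2(\mu^2+1))$;
- an edge of $E_2$ at $(0,\ 2\lambda\mu,\ -1+\lambda^2(\mu^2+1))$;
- the fillers of sides 1 and 2 at $(0,0,\frac34)$ and $(0,0,-\frac34)$.

The squared distance from a vertex to an edge of $E_1$ is
$$1+2\lambda^2\big((u-\mu)^2-1\big)+\lambda^4T^2,\qquad T=\mu^2+1+(v^2-u^2)/2 .$$
Since $|T|\le3n^2$, this is at most 1 exactly when $|u-\mu|=\frac12$. The case of $E_2$ is symmetric. Vertex buildings lie within $\frac14$ of the origin, so they reach both fillers. The two sides are at distance at least $\frac32$. ■

## 6. Summary

Budgeted, capacitated hub location in the plane has a randomized approximation scheme for any number of listed scenarios, provided that the capacity ratio and the number of obstructions per building are bounded. With four walls, or in three dimensions, two scenarios already rule out such a scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

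Several questions remain open: (i) whether (A1) can be dropped; (ii) whether a scheme exists for random line-of-sight matrices, such as those in the experiments of Bollapragada *et al* (2006), which need not satisfy (A2); (iii) whether a scheme exists when only some buildings may host hubs; and (iv) whether the exponent of the running time can be made independent of $\varepsilon$.

## A. Appendix: Proof of Results

**Proof of Lemma 4:** The distance from a point $x$ to the line of $(a,p)$ is $|\nu\nu^Tx-\nu\nu^Ta|$. We use two facts.

(F1) If two lines have codes within distance $r$, then every point of the region on one line is within $r'=(\Lambda+1)r$ of the other. This follows by subtracting the two expressions $\nu\nu^Tx-\nu\nu^Ta$.

(F2) If two lines meet in the region at angle $\psi$, their codes are within $(\Lambda+2)\sin\psi$. Indeed, the difference of the two matrices $\nu\nu^T$ has operator norm $\sin\psi$ and Frobenius norm $\sqrt2\sin\psi$.

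Assume $|I|\ge2$, and choose axes so that one flag of the chain is vertical. Any two vectors from the first cell of the class to the second differ by at most $1/50$. By separation, one of these vectors has length greater than 1. So all of them have length at least $\frac12$ and lie within $3^\circ$ of vertical.

Let $i\ne j$. The point $p_i$ is strictly closer to $a_i$ than to $a_j$, and the reverse holds for $p_j$. Thus $a_i\neq a_j$, and the perpendicular bisector of $a_ia_j$ meets the segment $p_ip_j$ at a point $y$. It also contains the midpoint $x$ of $a_ia_j$. Cells are convex, so $|y-x|\ge\frac12$ and the bisector is within $3^\circ$ of vertical. Therefore
$$u=\frac{a_j-a_i}{|a_j-a_i|}$$
is within $3^\circ$ of horizontal. In particular, $a_j$ is not on the line of flag $i$, which proves the first claim. Also, the points $a_i$ have distinct abscissae.

Fix $i$ such that $a_i$ is neither leftmost nor rightmost. Let $\ell$ be the line of flag $i$, with unit direction $t$ and right-pointing unit normal $e$. For each $j\ne i$ we have $|\langle u,e\rangle|\ge\frac12$, and both signs occur as $j$ varies.

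By (F1), $a_j$ and $p_j$ are within $r'$ of $\ell$, and hence so are $x$ and $y$. It follows that
$$|a_j-a_i|\le2r',\qquad |\langle u,t\rangle|=\frac{|\langle y-x,e\rangle|}{|y-x|}\le4r'.$$

Write $p_i'-a_i=\xi e+\zeta t$, where $|\zeta|\le1$. Since $p_i'$ is closer to $a_i$ than to $a_j$,
$$\xi\langle e,u\rangle+\zeta\langle t,u\rangle\le\tfrac12|a_j-a_i|\le r'.$$
Thus $\xi\langle e,u\rangle\le5r'$. Choosing $j$ to make the left side nonnegative gives $|\xi|\le10r'$. As $|p_i'-a_i|\ge\frac12$, the angle $\psi$ between the two lines through $a_i$ has $\sin\psi\le20r'$. Now apply (F2). ■

**Proof of Theorem 5:** We will choose $b\ge4K/\eta$. If $n\le b$, use a single block. So assume $n>b$, and put $\sigma=\eta/(8K^2)$.

*Labels.* Repeat the following while possible. Find a chain of at least $\sigma n$ flags whose first points carry unlabeled hubs. Choose one such hub for each flag, and label it with the code $\varphi$ of that flag. Call the chains used *reference chains*. There are at most $1/\sigma$ of them. By Lemma 4, at most $1/\sigma$ hubs share a label.

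*Private families have few long triples.* Consider any private family. First discard the triples in which a hub is at distance less than $\frac12$ from its building. The building of such a triple shares its cell with no other building of the family, so at most $K\le\eta n/4$ triples are discarded.

Next discard the triples with an unlabeled hub. In each of the at most $K^2$ classes, the flags $(a_i,p_i)$ with $a_i$ unlabeled form a chain, so there are fewer than $\sigma n$ of them. The same holds for the $o_i$. This discards at most $2K^2\sigma n=\eta n/4$ triples.

The *length* of a remaining triple is the distance between its two labels. Put $c'=(2c+1)^3$ and $\tau=12K^4/\sigma^2$. We claim:

$(*)$ For every set $Z\subseteq\mathbb R^6$ of diameter at most $r$, at most $\tau$ remaining triples have a label in $Z$ and length greater than $c'r$.

Group the triples by the reference chains of $a_i$ and $o_i$ and by the classes of $(a_i,p_i)$ and $(o_i,p_i)$. There are at most $K^4/\sigma^2$ groups. Within one group, each of the following four families is a chain:

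1. the reference flags of the $a_i$;
2. the flags $(a_i,p_i)$;
3. the flags $(o_i,p_i)$;
4. the reference flags of the $o_i$.

Consecutive chains share their first points or their second points. Hence Lemma 4 applies to each consecutive pair, after reversal if needed.

Start with the indices for which the label of $a_i$ lies in $Z$, and apply the lemma three times. Each application discards at most two indices and multiplies the diameter bound by $2c+1$. All but six of these triples therefore have length at most
$$c\big(1+(2c+1)+(2c+1)^2\big)r\le c'r .$$
The same argument applies starting from the $o_i$. Summing over the groups proves $(*)$.

*The partition.* Unlabeled hubs form singleton blocks. Fix an integer $b_0>1/\sigma$. While at least $b_0$ labeled hubs are unassigned, perform the following round. Take a smallest closed ball containing the labels of at least $b_0$ unassigned hubs. Its radius $r$ is positive, by the bound on shared labels. Enlarge the radius to a uniformly random value in $[r,2r]$, and make a block of all unassigned hubs whose labels lie in the enlarged ball. The hubs left after the last round form one more block. There are at most $n/b_0$ rounds.

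A ball of radius $\rho$ in $\mathbb R^6$ can be covered by at most $(1+2\rho/\rho')^6$ balls of radius $\rho'$. Every ball of radius $r/2$ contains the labels of fewer than $b_0$ unassigned hubs. So the ball of radius $2r$ contains the labels of at most $b=9^6b_0$ of them. This bounds the block size.

A remaining triple is split only if, in some round, both its hubs are unassigned and exactly one is taken. Condition on the earlier rounds, and put $\theta=\eta/(4\cdot9^6)$. Each hub belongs to at most one triple, so at most $b$ triples can be split in this round. A triple of length at most $\theta r$ is split with probability at most $\theta$.

For longer triples, cover the ball of radius $2r$ by at most $(1+8c'/\theta)^6$ balls of diameter $\theta r/c'$, and apply $(*)$ to each. Over all rounds, the expected number of split remaining triples is thus at most
$$\frac n{b_0}\Big(9^6b_0\theta+\tau(1+8c'/\theta)^6\Big).$$
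This is at most $\eta n/2$ once $b_0$ is large enough in terms of $\Lambda$ and $\eta$. Adding the discarded triples gives $\eta n$. ■

**Proof of Lemma 7:** Coverage and cover weights refer to $\tilde d$ unless stated otherwise. Let $q^\circ$ denote coverage in the reduced network. Let $\mathrm{bc}(S)$ be the capacity of the busy hubs of $S$, and let $F$ be the total demand of the safe buildings. We claim that, whenever $\mathrm{cap}(P)<B$,

$$q(A_P)=\mathrm{bc}(A_P)+F+q^\circ(A_P).\tag{3}$$

Let $(J,Y)$ be a minimum cover of $A_P$. Then $((J\cap A)\cup(A\cap P),\,Y)$ is a cover of $A$. Its weight is at most
$$q(A_P)+\mathrm{cap}(A\cap P)\le q(A)+\mathrm{cap}(P)<q(A)+B .$$

Suppose a hub $j\in A_P$ is not in $J$. Then $Y$ contains every building linked to $j$. Our cover of $A$ remains a cover after an infinite hub is added at $j$, so $\gamma_j<B$. Suppose a building $p$ is not in $Y$. Then the weight of our cover does not change when the demand at $p$ becomes infinite, so $s_p<B$.

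Hence $(J,Y)$ contains all busy hubs of $A_P$ and all safe buildings. The rest of it covers $A_P$ in the reduced network. Conversely, the busy hubs, the safe buildings and any cover in the reduced network together cover $A_P$. This proves (3). Taking $P=\emptyset$ gives $F\le q(A)\le kD$, the first claim of the lemma.

Let $y$ be the number of calls in the restricted assignment to $O$. Then
$$y\ge q(O,d)-\mathrm{bc}(O)-F .$$
For a part $P$, construct an assignment to $A_P$ in the reduced network as follows. Keep the calls assigned to $A\setminus P$. Add the calls assigned to $O\cap P$, omitting those already kept. The omitted calls are exactly the split shared calls whose $O$-hub lies in $P$. Summing over the parts,
$$\sum_P\big[q^\circ(A_P)-q^\circ(A)\big]\ge y-q^\circ(A)-X .$$
By (3),
$$\sum_P[q(A_P)-q(A)]\ \ge\ \mathrm{bc}(O)-\mathrm{bc}(A)+y-q^\circ(A)-X\ \ge\ q(O,d)-q(A)-X .\qquad■$$

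**Proof of Lemma 8:** At level $i$, divide the $\beta_{i+1}D$-shared calls into three kinds. None of these definitions involves the partition.

*First kind.* One of the call's hubs is $\beta_iD$-busy, or its building is $\beta_iD$-safe. Since the call lies in the reduced network, that reach or slack belongs to $[\beta_iD,\beta_{i+1}D)$. For fixed $\tilde d$, each hub or building has this property at no more than one level.

There are at most $2k$ hubs, each serving at most $D$ calls. By Lemma 7 with $B=D$, the buildings concerned have total demand at most $kD$. So the calls of the first kind number at most $3kD$, summed over all $m$ levels. Fix a level $i$ at which their expected number is at most $3\delta kD$, and write $B=\beta_iD$.

*Second kind.* For $j\in A\cup O$, put $W_j=0$ if $\gamma_j\ge B$. Otherwise put
$$W_j=\sum\{d_p:\ p\text{ is linked to }j,\ s_p<B\}.$$
A call is of the second kind if one of its hubs has $W_j>L_iD$.

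To bound $E[W_j]$, condition on $d\neq0$ and on the surges of the other levels. Generate $n_i$ surges of level $i$ in sequence, and let $W_j(t)$ and $\gamma_j(t)$ be the values after $t$ of them. By the second part of Property 3,
$$\Pr[\gamma_j(t)<B\le\gamma_j(t+1)]\ \ge\ E[W_j(t)]/|d| .$$
By the first part, these events are disjoint for different $t$. Since $t_i$ is uniform on $\{0,\dots,n_i-1\}$,
$$E[W_j]\le |d|/n_i\le2\beta_iD/\delta^2 .$$
Markov's inequality gives $\Pr[W_j>L_iD]\le\delta/2$. The expected number of calls of the second kind is therefore at most $2k\cdot D\cdot\delta/2=\delta kD$.

*Third kind.* These are all other shared calls. Fix $(d,\tilde d)$. Every call of the third kind is a call of $d$ at a building with $s_p<B$. Each of its two hubs $j$ has $\gamma_j<B$ and $W_j\le L_iD$. So at most $L_iD$ calls of the third kind lie at buildings linked to such a hub. In particular, no building holds more than $L_iD$ of them. By (A2), at most $M=(\Delta+1)L_iD$ of them lie within distance 1 of such a hub.

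Draw an arc from one call of the third kind to another if the second lies within distance 1 of a hub of the first. Every out-degree is less than $2M$. Every subgraph of the underlying undirected graph thus has a vertex of degree less than $4M$, so the graph can be properly colored with $4M$ colors.

Each color class, with its hubs and buildings, is a private family. By Theorem 5, the expected number of split calls of the third kind is at most $4M\cdot\eta_i\cdot2k=\delta kD$.

Adding the three bounds proves the lemma. ■

**Proof of Lemma 9:** Write $b=b_i$ and $g=g_i$. The *excess* of a set $Q$ of hubs is $\mathrm{cost}(O\cap Q)-\mathrm{cost}(A\cap Q)$. Every block has excess in $[-bC_H,bC_H]$. Since $A$ and $O$ are full, the total excess lies in this interval too.

Order the blocks as follows. While the partial sum of excesses is nonnegative, take a block of nonpositive excess. While it is negative, take a block of nonnegative excess. If no such block remains, take the rest in any order; the partial sums then move monotonically to the total. All partial sums lie in $[-bC_H,bC_H]$.

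Merge consecutive runs of $g$ blocks, the last run possibly being shorter. Since $k>\beta^*\ge g$, there are at most $2k/g+1\le3k/g$ parts. Each part $P$ has at most $gb<\beta_{i+1}$ hubs, so $\mathrm{cap}(P)<\beta_{i+1}D$. Its excess is at most $2bC_H\le2\kappa bC_1$.

Delete from $A_P$ any $2\kappa b$ hubs of $O\cap P$, or all of them if there are fewer. The result is feasible and is obtained from $A$ by an exchange allowed in Step 3. By the stopping rule and (2), its $\Phi$-value is at most $\Phi(A)+3\delta D$. The deletion loses at most $2\kappa bD$. Hence
$$\sum_P[\Phi(A_P)-\Phi(A)]\le\frac{3k}{g}\,(3\delta D+2\kappa bD)\le4\delta kD,$$
because $g=6\kappa b/\delta\ge3$. ■
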